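\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\G{\mathcal{G}}
\def\T{\mathcal{T}}
\def\K{\mathbf{K}}
\def\one{\mathbf{1}}
\def\adj{{\rm adj}}

\title{\LARGE \bf Consensus without Time Averaging in a\\ Distributed Coherent Quantum Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a closed network of optical cavities can reach mean square consensus on a conserved variable of a quantum plant, with no time averaging. The network is linear and lossless. It has one mode at each of the $N$ nodes of a connected graph, passive couplings along the edges, and parametric amplifiers at prescribed nodes. It is shown that consensus is possible if and only if a matching condition holds, and that a greedy algorithm finds the least number of amplifiers. Whenever one amplifier suffices, the best convergence rate for passive couplings of norm at most $\Omega$ is exactly $\Omega\tan(\pi/2N)$, whatever the graph. For several amplifiers, the least time needed to halve the error in the cavity fields is found up to a logarithmic factor. An explicit chain with one amplifier is also given. In all cases, the quadratures conjugate to the outputs must grow without bound.
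\end{abstract}

\section{Introduction}
The starting point of this paper is the distributed coherent quantum observer of Petersen and Huntington \cite{PH}. There, a quantum plant is coupled to one end of a chain of passive cavities, and each cavity estimates the same plant variable. The design is guided by the fact that passive optical links are easy to build, while active elements are not.

The observer of \cite{PH} converges only in a time averaged sense, and its error oscillates forever. Time averages are also used in the direct coupling observers of \cite{P1,P2} and in the observer networks on general graphs of \cite{P3}, and a moving average is used in \cite{P4}. Averaging is natural here, since a closed linear quantum system is never asymptotically stable. Open observers can be stable, but they are driven by field noise; e.g., see \cite{MJP}. We ask whether the outputs of a closed network can themselves converge to the plant variable, and how much active hardware this takes.

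We answer these questions for all connected graphs with one mode per node and passive couplings. The plant is attached at a node $r$, as in \cite{PH}, and degenerate parametric amplifiers are allowed at a set $S$ of nodes. The results are as follows.
\begin{itemize}
\item Consensus is achievable if and only if $S$ is nonempty and, after any one node is deleted, some matching covers the remaining nodes outside $S\cup\{r\}$ (Theorem~\ref{T1}). For $S=\{r\}$, this says that the graph is factor-critical. For the chain of \cite{PH}, it says that the cavity \emph{farthest} from the plant must contain an amplifier.
\item The condition defines a matroid. Hence a smallest set of amplifiers can be found greedily (Theorem~\ref{T2}).
\item With $|S|<N$ amplifiers of any strength and passive couplings of norm at most $\Omega$, the convergence rate is at most $\Omega\tan(\pi|S|/2N)$. If one amplifier suffices, then it allows arbitrary stable pole placement, and the bound is attained (Theorem~\ref{T3}).
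\item When consensus is achievable and the observer has bounded norm, the least time needed to halve the error in the cavity fields equals an isoperimetric ratio of the graph, up to a factor $O(1+\ln|S|)$ (Theorem~\ref{T4}).
\item An explicit chain attains the best rate for a given pump strength, with an overshoot in the field error bounded independently of $N$. If $2N-1$ cavities are allowed, it can be laid out on any connected graph (Theorem~\ref{T5}).
\end{itemize}
The links in all of these observers are those of \cite{PH}.

As in \cite{PH}, the model has no loss, delay or pump depletion. This matters, because the uncertainty principle forces the energy of any convergent observer to diverge (Remark~\ref{R1}). The element that couples the plant to node $r$ is itself active, and is not counted in $S$. Also, the fast observers of Theorems~\ref{T3} and~\ref{T4} may need very unequal output gains, whereas the gains in Theorem~\ref{T5} are within a factor $2\sqrt N$ of each other.

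Several ingredients come from earlier work. A single engineered \emph{reservoir} can prepare a state of a whole oscillator lattice \cite{MWPY,YC}, and Hamiltonians that decouple the two quadratures appear in \cite{MPC}. The use of generic matrices and matchings is familiar from structural controllability; e.g., see \cite{LSB}. Lemma~\ref{Ltree} is essentially the inverse eigenvalue construction of \cite{DUA,HM}, and the passage from trees to graphs by the implicit function theorem follows \cite{HM}. The additional requirement for an observer is that the plant signal must not cancel at any node.

\section{Quantum Linear Systems}
We use the conventions of \cite{PH,JNP}. A system of modes $x_i=(q_i,p_i)^T$ with $[q_i,p_i]=2\imath$ and Hamiltonian $\frac12x^TRx$, where $R$ is real and symmetric, evolves according to
\[
\dot x=Ax,\quad A=2\Theta R,\quad \Theta={\rm diag}(J,\ldots,J),
\]
where $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Preservation of the commutation relations is expressed by
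\begin{equation}\label{ccr}
e^{At}\Theta e^{A^Tt}=\Theta .
\end{equation}

A $2\times2$ block $R_{ij}$ of $R$ is \emph{passive} if it has the form $aI+bJ$. Passive blocks describe detunings and exchanges of photons, and they contribute a skew-symmetric matrix to $A$. A general diagonal block is the sum of a passive block and a traceless symmetric matrix. The latter describes a degenerate parametric amplifier. It contributes to $A$ a symmetric block with eigenvalues $\pm g$, and we call $g\geq0$ the \emph{pump strength}.

Throughout, $e_i$ is the $i$th coordinate vector, $\one$ is the vector of ones, and $\|\cdot\|$ is the Euclidean or spectral norm.

\section{Distributed Observers with Passive Couplings}
Let $\G=(V,E)$ be a connected simple graph with $N\geq2$ nodes. Fix a node $r$ and a set $S\subseteq V$ of \emph{pumped} nodes. The plant is a single mode $x_p$ with zero Hamiltonian, and $z_p=C_px_p$ is to be estimated, where $C_p$ is a nonzero real row vector. An \emph{observer on $(\G,r,S)$} has one mode $x_{oi}=(q_i,p_i)^T$ at each node. The total Hamiltonian and the scalar outputs are
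\[
\mathcal H=\tfrac12x_o^TR_ox_o+z_p\beta^Tx_{or},\qquad z_{oi}=C_{oi}x_{oi}.
\]
The block $R_{ij}$ of $R_o$ is zero if $i$ and $j$ are distinct and not adjacent, and it is passive unless $i=j\in S$. Apart from this, the real constant matrices $R_o$, $\beta$ and $C_{oi}$ are arbitrary. The observer of \cite{PH} has this form with $S=\emptyset$.

Since $z_p$ commutes with $\mathcal H$, it is constant. Also,
\[
\dot x_o=A_ox_o+2(e_r\otimes J\beta)z_p,\qquad A_o=2\Theta R_o .
\]

\begin{definition}
An observer \emph{achieves consensus} if
\[
\lim_{t\to\infty}\big\langle(z_{oi}(t)-z_p)^2\big\rangle=0
\]
for all $i\in V$ and all initial states with finite second moments.
\end{definition}

The error $z_{oi}(t)-z_p$ is a linear combination of $z_p$ and the entries of $x_o(0)$, whose means can be chosen freely. Hence consensus holds if and only if all of the coefficients in these combinations tend to zero.

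A \emph{coupling matrix} is a real skew-symmetric $N\times N$ matrix $K$ such that $K_{ij}=0$ whenever $ij\notin E$. Write $q=(q_i)_{i\in V}$ and $p=(p_i)_{i\in V}$.

\begin{lemma}\label{Lnormal}
If an observer achieves consensus, then after a phase rotation of each mode,
\begin{equation}\label{normal}
\dot q=Fq+\lambda e_rz_p,\quad F=K-D,\quad z_{oi}=q_i/w_i .
\end{equation}
Here $K$ is a coupling matrix, $D$ is diagonal and zero outside $S$, $F$ is Hurwitz, and $w=-\lambda F^{-1}e_r$ has no zero entry. Conversely, all such $K,D,\lambda$ arise from an observer which achieves consensus and satisfies $\dot p=-F^Tp$.
\end{lemma}

\begin{proof}
Each $C_{oi}$ must be nonzero. Phase rotations preserve our class of observers, so we may assume $z_{oi}=c_iq_i$. Let $\mathcal L$ be the space of real row vectors $\ell$ with $\ell e^{A_ot}\to0$. It is invariant under $A_o$. By (\ref{ccr}), $\ell_1\Theta\ell_2^T=0$ for all $\ell_1,\ell_2\in\mathcal L$, and so $\dim\mathcal L\leq N$. But $\mathcal L$ contains the $N$ rows that select the $q_i$, and therefore it is their span. Thus $\dot q=Fq+\lambda e_rz_p$, where $F$ is Hurwitz and $F_{ij}=2(R_{ij})_{21}$. If $R_{ij}=aI+bJ$, then $R_{ji}=aI-bJ$ and $F_{ji}=-F_{ij}$. This gives $F=K-D$. Finally,
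\begin{equation}\label{error}
q(t)-wz_p=e^{Ft}\big(q(0)-wz_p\big),
\end{equation}
so consensus requires $c_iw_i=1$.

For the converse, take
\begin{equation}\label{realize}
R_{ij}=\frac12\begin{bmatrix}0&F_{ji}\\F_{ij}&0\end{bmatrix},\qquad
\beta=\begin{bmatrix}0\\ \lambda/2\end{bmatrix},
\end{equation}
and use (\ref{error}).
\end{proof}

In the observer (\ref{realize}), an edge $ij$ adds $K_{ij}x_{oj}$ to $\dot x_{oi}$ and $-K_{ij}x_{oi}$ to $\dot x_{oj}$. This is the effect of the two-way optical link of \cite{PH}, with mirror parameters $\kappa,\kappa'$ satisfying $\sqrt{\kappa\kappa'}=2|K_{ij}|$. No cavity is detuned, and the pump strength at $s\in S$ is $|D_{ss}|$.

\begin{remark}\label{R1}
Since $[q_i(t)-w_iz_p,p_i(t)]=2\imath$, we have
\begin{equation}\label{heis}
w_i^2\big\langle(z_{oi}(t)-z_p)^2\big\rangle\big\langle p_i(t)^2\big\rangle\geq1 .
\end{equation}
Thus, the energy in each cavity must grow at least as fast as the reciprocal of its mean square error.
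\end{remark}

\section{Constructing an Observer that Achieves Consensus}
A \emph{matching} is a set of edges with no common nodes, and it \emph{covers} the ends of these edges. A graph is \emph{factor-critical} if deleting any one node leaves a graph with a perfect matching; e.g., see \cite{LP}.

\begin{definition}
A set $U\subseteq V$ is \emph{flexible} if, for every $i\in V$, the graph $\G-i$ has a matching that covers $U\setminus\{i\}$.
\end{definition}

We first express this property algebraically. Give each edge $e$ an indeterminate weight $k_e$, and let $\K$ be the coupling matrix with entries $\pm k_e$. We work over the field of real rational functions of the weights. In this field, a sum of squares vanishes only if each term does.

We use the following standard form of Tutte's theorem \cite{LP}: \emph{the columns of $\K$ indexed by $U$ are linearly independent if and only if some matching covers $U$}. Indeed, a principal minor of $\K$ is nonzero exactly when its index set has a perfect matching, and a maximal independent set of columns of a skew-symmetric matrix indexes a nonzero principal minor.

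Let $L(U)$ be the span of the columns indexed by $U$. Two facts will be used repeatedly. First, $y^T\K y=0$, and so
\begin{equation}\label{skew}
\K y=e_i\ \Longrightarrow\ y_i=0 .
\end{equation}
Second, suppose that $y$ has support $C$ and that $\K y$ is a constant vector. The derivatives of $y$ are also supported in $C$. Differentiating $\K y$ with respect to the weight of an edge therefore gives
\begin{equation}\label{deriv}
y_be_a-y_ae_b\in L(C)\quad\mbox{for all }ab\in E .
\end{equation}
In particular, $e_a\in L(C)$ if $a\notin C$ is adjacent to $C$.

\begin{lemma}\label{Lflex}
A set $U$ is flexible if and only if $L(U)$ contains no coordinate vector.
\end{lemma}

\begin{proof}
By Tutte's theorem for $\G-i$, the set $U$ fails to be flexible exactly when $\K y=ce_i$ for some $i$, some scalar $c$ and some $y\neq0$ supported in $U\setminus\{i\}$. If $c\neq0$, then $e_i\in L(U)$. If $c=0$, then (\ref{deriv}) applied to an edge leaving the support of $y$ gives a coordinate vector in $L(U)$. Conversely, if $\K y=e_i$ with $y$ supported in $U$, then $y$ is supported in $U\setminus\{i\}$ by (\ref{skew}).
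\end{proof}

For the rest of this section, let $U=V\setminus(S\cup\{r\})$. Suppose that an observer achieves consensus, and write it in the form (\ref{normal}). Since $F$ has negative trace, $S\neq\emptyset$. If $U$ were not flexible, then $\K y=e_i$ for some $y$ supported in $U$. Perturb $K$ slightly, so that the rational vector $y$ is defined at $K$ while $w$ still has no zero entry. The vector $Kw=Dw-\lambda e_r$ vanishes on $U$, and hence
\[
w_i=w^TKy=-(Kw)^Ty=0,
\]
a contradiction. So it is necessary that $S$ be nonempty and $U$ be flexible. We now show that this is also sufficient.

\begin{lemma}\label{Lgain}
Suppose that $S\neq\emptyset$ and that $U$ is flexible. Let $D$ be a real diagonal matrix which is positive on $S$ and zero elsewhere. Then no entry of $\adj(\K-D)e_r$ is the zero polynomial. Furthermore, some matching covers $V\setminus S$.
\end{lemma}

\begin{proof}
Let $D'$ be $D$ with its $(r,r)$ entry replaced by $1$, and let $M=\K-D'$. A null vector $x$ of $M$ satisfies $x^TD'x=0$. So it is supported in $U$ and satisfies $\K x=0$. Flexibility at the node $r$ gives a matching that covers $U$, and hence $x=0$. The same argument applied to $\G-j$ shows that $M$ remains invertible when row and column $j$ are deleted. Thus $(M^{-1})_{jj}\neq0$ for all $j$.

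Now let $x=M^{-1}e_r$. Its derivative with respect to the weight of an edge $ij$ is $\pm M^{-1}(x_je_i-x_ie_j)$. If $x_j=0$, the $j$th entry of this derivative gives $(M^{-1})_{jj}x_i=0$, and so $x_i=0$. Since $\G$ is connected and $x\neq0$, no entry of $x$ is zero. The vector $\adj(M)e_r$ does not depend on row $r$ of $M$, which proves the first claim.

The second claim is already proved if $r\in S$. Otherwise, its failure would give $\K y=0$ with $y$ supported in $U\cup\{r\}$ and $y_r\neq0$. Multiplying $\K x=e_r+D'x$ by $y^T$ gives $x_r=-1$. Multiplying it by $x^T$ then gives $\sum_{s\in S}D_{ss}x_s^2=0$, which is impossible.
\end{proof}

\begin{lemma}\label{Ltree}
Let $\T$ be a tree with $n$ nodes which has a matching covering every node except possibly $s$. Let $\phi$ be a real monic Hurwitz polynomial of degree $n$. Then there exist $g>0$ and a coupling matrix $K$ on $\T$, with all edge weights nonzero, such that
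\[
\det(\sigma I-K+ge_se_s^T)=\phi(\sigma).
\]
Both can be chosen to depend smoothly on $\phi$.
\end{lemma}

\begin{proof}
By a \emph{reactance of degree $n$} we mean a function
\[
Z(\sigma)=\frac{a_0}{\sigma}+\sum_{j=1}^{\lfloor n/2\rfloor}\frac{a_j\sigma}{\sigma^2+\nu_j^2},
\]
where the $\nu_j>0$ are distinct and the $a_j$ are positive, except that $a_0=0$ when $n$ is even. It is \emph{normalized} if $\sum_{j\geq0} a_j=1$. We use two classical facts; e.g., see \cite{GUI}. First, if $Z$ is a normalized reactance of degree $n\geq2$, then $1/Z-\sigma$ is a reactance of degree $n-1$. Second, write $\phi=\phi_0+g\phi_1$, where $\phi_0$ collects the terms of degrees $n,n-2,\ldots$ and $\phi_1$ is monic. Then $g>0$, and $\phi_1/\phi_0$ is a normalized reactance of degree $n$.

We show by induction that every normalized reactance $Z$ of degree $n$ equals $e_s^T(\sigma I-K)^{-1}e_s$ for some $K$ on $\T$ with nonzero weights. The case $n=1$ is trivial. Otherwise, let $\T_c$ be the component of $\T-s$ containing the neighbor $c$ of $s$. Each pair $(\T_c,c)$ satisfies the hypothesis of the lemma. At most one $\T_c$ has odd size, namely the one containing the partner of $s$ in the matching. So the terms of $1/Z-\sigma$ can be distributed among the components to give
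\[
1/Z=\sigma+\sum_ck_c^2Z_c ,
\]
where $k_c>0$ and $Z_c$ is a normalized reactance of degree $|\T_c|$. Realize $Z_c$ on $\T_c$ and put $K_{sc}=-K_{cs}=k_c$. The Schur complement formula completes the induction.

Take $Z=\phi_1/\phi_0$. It has $n$ distinct poles, so $\det(\sigma I-K)=\phi_0$, and the required determinant is $\phi_0(1+gZ)=\phi$. All poles in the construction are simple. If they are ordered by frequency and distributed by a fixed rule, every step is smooth in $\phi$.
\end{proof}

Now assume that $S\neq\emptyset$ and that $U$ is flexible. Take a matching that covers $V\setminus S$, discard its edges with both ends in $S$, and contract the others. This gives a connected graph $\G'$ with $|S|$ pumped nodes. Choose a spanning forest of $\G'$ with exactly one pumped node in each tree. Restoring the contracted edges gives a spanning forest of $\G$ in which each tree has exactly one pumped node $s$ and satisfies the hypothesis of Lemma~\ref{Ltree}. We call such a forest \emph{admissible}.

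Let $D$ be positive on $S$. If $Fy=\sigma y$, then ${\rm Re}(\sigma)\|y\|^2=-y^\dagger Dy$. Hence $F$ is Hurwitz if and only if
\begin{equation}\label{hautus}
\mbox{no eigenvector of $K$ vanishes on $S$.}
\end{equation}
This is an observability rank condition, so it fails on an algebraic set of matrices $K$. Applying Lemma~\ref{Ltree} to each tree of an admissible forest gives one coupling matrix that satisfies (\ref{hautus}). Therefore almost all of them do. By Lemma~\ref{Lgain}, almost all of them also give a vector $w$ with no zero entry, and Lemma~\ref{Lnormal} then provides the observer.

The next lemma shows that unequal output gains are not needed when $r$ is pumped.

\begin{lemma}\label{Lequal}
If $r\in S$ and $U$ is flexible, then consensus can be achieved with $w=\one$.
\end{lemma}

\begin{proof}
We first claim that a factor-critical graph with a given node $z$ has a coupling matrix $K$ such that $K\one=0$ and no eigenvector vanishes at $z$. By Lov\'asz's theorem \cite{LOV,LP}, such a graph can be built from $z$ by adding odd ears. An odd ear is a path with an odd number of edges whose interior nodes are new and whose ends, which may coincide, are old. We use induction, starting from the zero matrix on $\{z\}$. Ears without interior nodes receive weight zero.

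Let $K_0$ be a suitable matrix on the old node set $B$. Let the next ear have ends $a,b$ and interior nodes $1,\ldots,2l$. Complete the ear to a cycle through the old graph, and let $K_1$ be the coupling matrix of a unit flow around this cycle, so that $K_1\one=0$. Suppose that, along a sequence $t\to\infty$, the matrix $tK_0+K_1$ has a unit eigenvector $y$ with $y_z=0$ and eigenvalue $\sigma$. Its restriction to $B$ satisfies
\[
(K_0-\sigma t^{-1}I)(ty_B)=-(K_1y)_B .
\]
By the inductive hypothesis and compactness, there is $c>0$ with $\|(K_0-\zeta I)x\|\geq c\|x\|$ for all complex $\zeta$ and all $x$ with $x_z=0$. So $ty_B$ is bounded. The remaining rows then show that $\sigma$ is bounded.

Passing to a subsequence, we obtain a limit $y\neq0$ supported on the interior of the ear, an imaginary $\sigma$, and a vector $x$ such that
\[
y_{j+1}-y_{j-1}=\sigma y_j,\qquad K_0x=y_{2l}e_b-y_1e_a .
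\]
Here $1\leq j\leq2l$, $y_0=y_{2l+1}=0$, and the cycle is suitably oriented. The first equation shows that $y_1\neq0$ and that $y_{2l}/y_1$ is imaginary. Summing the entries of the second gives $y_{2l}=y_1$. This contradiction shows that $tK_0+K_1$ is suitable for large $t$, proving the claim.

Now add to $\G$ a clique of more than $|S|$ new nodes, each joined to all of $S$, so that the total number of nodes is odd. The new graph is factor-critical. Indeed, after a deletion we can cover what remains of $U$ within $\G$, match the uncovered nodes of $S$ into the clique, and pair off the rest of the clique. Apply the claim with $z$ in the clique, and restrict the matrix to $V$. The result satisfies $(K\one)_U=0$. It also satisfies (\ref{hautus}), since an eigenvector vanishing on $S$ would extend by zero to the larger graph.

Hence (\ref{hautus}) holds almost everywhere in the linear space of coupling matrices with $(K\one)_U=0$. Flows along paths from $r$ show that the open subset on which $(K\one)_s>0$ for all $s\in S\setminus\{r\}$ is nonempty. Choose $K$ in this subset satisfying (\ref{hautus}). Put $D_{ss}=(K\one)_s$ for $s\in S\setminus\{r\}$, $D_{rr}=1$ and $\lambda=1-(K\one)_r$. Then $F$ is Hurwitz and $F\one+\lambda e_r=0$.
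\end{proof}

The results of this section combine to give our first theorem.

\begin{theorem}\label{T1}
Some observer on $(\G,r,S)$ achieves consensus if and only if $S\neq\emptyset$ and $V\setminus(S\cup\{r\})$ is flexible. In this case, for any $\lambda\neq0$ and any $D$ which is positive on $S$, almost every coupling matrix defines such an observer through (\ref{normal}), (\ref{realize}). If in addition $r\in S$, there is an observer with $q_i(t)\to z_p$ in mean square for every $i$.
\end{theorem}

\section{Placement of the Amplifiers}
We begin with three special cases of Theorem~\ref{T1}.

\emph{An amplifier at the plant.} The set $S=\{r\}$ suffices if and only if $\G$ is factor-critical. Indeed, flexibility at $r$ forces $N$ to be odd. A matching of $\G-i$ that covers all nodes except possibly $r$ is then perfect. The converse is immediate.

\emph{Trees.} In a tree, a set is flexible if and only if it contains no leaf. A leaf cannot be covered once its neighbor is deleted. Conversely, root the tree at the deleted node and work downwards, matching each uncovered non-leaf to one of its children. Hence $S$ suffices exactly when it contains every leaf other than $r$. In the chain of \cite{PH}, pumping the last cavity is enough, while pumping all of the others is not.

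\emph{Grids.} Let $\G$ be bipartite with a Hamiltonian cycle, such as a square grid of even side. Then $S=\{s\}$ suffices if and only if $s$ and $r$ have opposite colors. If they do, delete $i$ and whichever of $r,s$ has the color opposite to $i$, and match along the cycle. If they do not, deleting $r$ leaves too few nodes to cover the other color class.

For a general graph, we want a largest flexible subset of $V\setminus\{r\}$. The empty set is flexible, and so is every subset of a flexible set. Call a minimal non-flexible set a \emph{circuit}.

\begin{lemma}\label{Lcircuit}
If $C_1\neq C_2$ are circuits and $v\in C_1\cap C_2$, then $(C_1\cup C_2)\setminus\{v\}$ is not flexible.
\end{lemma}

\begin{proof}
Let $C=C_1\cup C_2$ and suppose that $C\setminus\{v\}$ is flexible. Flexibility at $v$ shows that the columns of $\K$ indexed by this set are independent. By Lemma~\ref{Lflex}, $L(C)\neq L(C\setminus\{v\})$. So the columns indexed by $C$ are also independent, and
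\begin{equation}\label{cap}
L(C_1)\cap L(C_2)=L(C_1\cap C_2).
\end{equation}
This space contains no coordinate vector, because $C_1\cap C_2$ is a proper subset of a circuit.

For $l=1,2$, choose $y^{(l)}$ supported in $C_l$ such that $\K y^{(l)}$ is a coordinate vector. By minimality, its support is exactly $C_l$, and $C_l\neq V$ by (\ref{skew}). Let $Q_l$ be the component containing $v$ of the subgraph induced by $C_l$. If $Q_1=Q_2$, a node $a$ adjacent to this set and outside it lies outside both $C_1$ and $C_2$. Then (\ref{deriv}) puts $e_a$ in the space (\ref{cap}), which is impossible.

We may therefore assume that $Q_1\not\subseteq Q_2$. Follow a path in $Q_1$ from $v$ until it first leaves $Q_2$, at a node $a$. Then $a\notin C_2$, so $e_a\in L(C_2)$ by (\ref{deriv}). The vector $y^{(1)}$ is nonzero at each node of the path. Applying (\ref{deriv}) to $y^{(1)}$ on successive edges, from $a$ back to $v$, gives $e_v\in L(C)$. By (\ref{skew}), $e_v\in L(C\setminus\{v\})$. This contradicts Lemma~\ref{Lflex}.
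\end{proof}

Lemma~\ref{Lcircuit} is the circuit elimination axiom for a matroid; e.g., see \cite{OX}. (For bipartite graphs, Hall's theorem identifies this matroid with a direct sum of two of the hypergraphic matroids of \cite{LOR}.) It follows that all maximal flexible subsets of $V\setminus\{r\}$ have the same size. One can be found by scanning the nodes in any order and keeping each node that preserves flexibility. Each test requires $N$ weighted matching computations, which take polynomial time \cite{LP}. Together with Theorem~\ref{T1}, this proves the next result.

\begin{theorem}\label{T2}
The flexible sets of a connected graph are the independent sets of a matroid. If $U$ is any maximal flexible subset of $V\setminus\{r\}$, then the least number of pumped nodes for which consensus is achievable is $\max\{1,N-1-|U|\}$. An optimal placement can be found in polynomial time.
\end{theorem}

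\section{Speed of Convergence}
The \emph{rate} of an observer that achieves consensus is the largest $\gamma$ such that all eigenvalues of $F$ have real part at most $-\gamma$. By (\ref{error}), this is the worst case decay exponent of the output errors. The \emph{passive strength} of the observer is $\|A_o-A_o^T\|/2$. It is at least $\|K\|$. Similarly, $\|A_o\|\geq\|F\|$. Equality holds in both cases for the observer (\ref{realize}).

\subsection{The Optimal Rate}
Suppose that the passive strength is at most $\Omega$, and let the eigenvalues of $F$ be $-\gamma_j+\imath\nu_j$. For $\omega>\Omega$, the Hermitian matrix $P=\omega I-\imath K$ is positive definite, and $\omega I-\imath F=P+\imath D$. Taking determinants,
\[
\prod_j(\omega+\nu_j+\imath\gamma_j)=\det P\,\prod_l(1+\imath t_l),
\]
where the $t_l$ are the eigenvalues of $P^{-1/2}DP^{-1/2}$. They are real, and at most $|S|$ of them are nonzero. With arguments taken in $(0,\pi)$, it follows that
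\[
\sum_j\arg(\omega+\nu_j+\imath\gamma_j)=\sum_l\arctan t_l<\frac{\pi|S|}{2}.
\]
Indeed, the two sums agree modulo $2\pi$, are continuous in $\omega$, and tend to zero as $\omega\to\infty$.

A real eigenvalue contributes $\arctan(\gamma_j/\omega)$ to the left side. A conjugate pair contributes the argument of $(\omega+\imath\gamma_j)^2-\nu_j^2$, which is at least $2\arctan(\gamma_j/\omega)$. Hence $N\arctan(\gamma/\omega)<\pi|S|/2$. For $|S|<N$, letting $\omega\to\Omega$ gives
\begin{equation}\label{tan}
\gamma\leq\Omega\tan\frac{\pi|S|}{2N}.
\end{equation}

\begin{lemma}\label{Lplace}
Let $S=\{s\}$ and let $V\setminus\{r,s\}$ be flexible. For every real monic Hurwitz polynomial $\phi$ of degree $N$, some observer achieves consensus with $\det(\sigma I-F)=\phi(\sigma)$.
\end{lemma}

\begin{proof}
An admissible forest is now a spanning tree $\T$. Let $u\in\mathbb R^N$ consist of $g=D_{ss}$ and the weights on $\T$, and let $v_1,v_2,\ldots$ be the other edge weights. Let $\chi(u,v)\in\mathbb R^N$ list the coefficients of $\det(\sigma I-F)$. By Lemma~\ref{Ltree}, $\chi(\cdot,0)$ has a smooth right inverse, whose value $u_0$ at $\phi$ has no zero entry. So $\partial\chi/\partial u$ is invertible at $(u_0,0)$. By the implicit function theorem, there is a continuous $u(v)$, defined for small $v$, with $u(0)=u_0$ and $\chi(u(v),v)=\phi$.

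It remains to choose $v$ so that all entries $f_i$ of $\adj(F)e_r$ are nonzero. By Lemma~\ref{Lgain}, each $f_i$ is a nonzero polynomial in $(u,v)$. Up to sign, it is the minor of $F$ with row $r$ and column $i$ deleted. Counting row and column indices, each of its monomials $g^a\prod_e k_e^{m_e}$ satisfies
\[
2a\delta_{js}+\sum_{e\ni j}m_e=2-\delta_{jr}-\delta_{ji}\quad\mbox{for all }j\in V.
\]
Working from the leaves of $\T$ towards $s$, these equations determine the exponents of $u$ from those of $v$, which lie in $\{0,1,2\}$. Put $v_l=\epsilon^{3^l}$ and $u=u(v)$. Distinct monomials of $f_i$ then have distinct orders as $\epsilon\to0$. The one of lowest order dominates, and so $f_i\neq0$ for all small $\epsilon>0$.
\end{proof}

Apply this lemma with $\phi=(\sigma+\gamma)^N$. We have $\phi=\det(\sigma I-K)+g\det(\sigma I-K')$, where $K'$ is $K$ with row and column $s$ deleted. These two determinants have opposite parities in $\sigma$, and therefore
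\[
\det(\sigma I-K)=\tfrac12\big((\sigma+\gamma)^N+(\sigma-\gamma)^N\big).
\]
The roots are $\imath\gamma\cot\frac{(2j-1)\pi}{2N}$ for $j=1,\ldots,N$. So $\|K\|=\gamma\cot\frac{\pi}{2N}$, and equality holds in (\ref{tan}). We summarize these conclusions as follows.

\begin{theorem}\label{T3}
If an observer with $|S|<N$ and passive strength at most $\Omega$ achieves consensus, its rate satisfies (\ref{tan}), regardless of the pump strengths. If $|S|=1$ and consensus is achievable, then $F$ can be given any real monic Hurwitz characteristic polynomial of degree $N$, and the largest rate at passive strength at most $\Omega$ is exactly $\Omega\tan\frac{\pi}{2N}$.
\end{theorem}

\subsection{The Halving Time}
We now take transients into account and allow any number of amplifiers. The \emph{halving time} of the field error $q-wz_p$ is
\[
T_h=\inf\{t>0:\|e^{Ft}\|\leq\tfrac12\}.
\]
For a nonempty set $W\subseteq V$, let $\partial W$ consist of the nodes of $W$ that are pumped or have a neighbor outside $W$. Define
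\[
\rho=\max_W\,|W|/|\partial W| .
\]

For a lower bound, suppose that $\|A_o\|\leq\Gamma$, so that $\|K\|\leq\|F\|\leq\Gamma$. Let $W$ attain the maximum and let $m=\lceil\rho\rceil-1$. Since $m|\partial W|<|W|$, there is a unit vector $y$ supported in $W$ such that $K^jy$ vanishes on $\partial W$ for $0\leq j<m$. By induction, these vectors are supported in $W\setminus\partial W$. Hence $F^jy=K^jy$ for $j\leq m$. If $0\leq\Gamma t\leq(m+1)/14$, the inequality $j!\geq(j/e)^j$ gives
\begin{equation}\label{tail}
\|e^{Ft}y-e^{Kt}y\|\leq2\sum_{j>m}\Big(\frac e{14}\Big)^j<\frac12 .
\end{equation}
As $e^{Kt}$ is orthogonal, we conclude that $T_h\geq\rho/(14\Gamma)$.

For an upper bound, we need an admissible forest with small trees. We use the confluent flow theorem of \cite{CKL}, which states the following. Consider a directed graph with $k$ sinks and nonnegative demands at its nodes. Suppose that the demands can be routed to the sinks so that the \emph{load} of each node, meaning its demand plus its inflow, is at most $c$. Then they can be routed with loads at most $(1+\ln k)c$ in such a way that all of the flow leaving any node uses a single arc.

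\begin{lemma}\label{Lforest}
If consensus is achievable, there is an admissible forest whose trees have at most $n_*=2\rho(1+\ln|S|)$ nodes.
\end{lemma}

\begin{proof}
We first show that one unit can be routed from every node of $\G$ to $S$ with loads at most $\rho$. A cut for this problem consists of a set $Y$ of nodes whose supply is removed and a set $X$ of nodes that meets every path from $V\setminus Y$ to $S$. Its capacity is $|Y|+\rho|X|$. Let $W$ be the set of nodes from which every path to $S$ meets $X$. Then $V\setminus Y\subseteq W$ and $\partial W\subseteq X$. So the capacity is at least $N-|W|+\rho|\partial W|\geq N$, and the max-flow min-cut theorem gives the routing.

Project the paths of this routing to the contracted graph $\G'$, remove their loops, and stop them at the first pumped node. Each node of $\G'$ now has demand equal to the number of nodes of $\G$ that it represents, and load at most $2\rho$. Apply the confluent flow theorem with the pumped nodes as sinks. Since all demands are positive, the arcs used form a spanning forest with one sink in each tree. The total demand of a tree is the load of its sink, which is at most $n_*$.
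\end{proof}

Let $\Delta=\Gamma/n_*$ and $T=2\pi/\Delta$. On a tree of this forest with $n$ nodes, use Lemma~\ref{Ltree} to obtain a matrix $F_0$ with the distinct eigenvalues
\[
-\frac\Delta6+\imath\Delta\Big(j-\frac{n+1}2\Big),\qquad j=1,\ldots,n .
\]
Then $e^{F_0T}=\pm e^{-\pi/3}I$, and taking the trace gives $g=n\Delta/6$. The matrix $F_0+F_0^T$ has Frobenius norm $2g$. So the strictly triangular part of a Schur form of $F_0$ has norm at most $\sqrt2g$, and
\[
\|F_0\|\leq\frac{(n-1)\Delta}2+\frac\Delta6+\frac{\sqrt2\,n\Delta}6<\Gamma .
\]
The direct sum $F$ of these matrices satisfies $\|F\|<\Gamma$ and $\|e^{FT}\|<\frac12$. Both inequalities survive a small change in $K$, and the second implies that $F$ is Hurwitz. By Lemma~\ref{Lgain}, the change can be chosen so that $w$ has no zero entry. This completes the proof of the following theorem.

\begin{theorem}\label{T4}
Suppose that consensus is achievable on $(\G,r,S)$. Let $T_*$ be the infimum of the halving times of the observers that achieve consensus with $\|A_o\|\leq\Gamma$. Then
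\[
\frac{\rho}{14}\leq\Gamma T_*\leq4\pi\rho\,(1+\ln|S|).
\]
\end{theorem}

\begin{remark}
The logarithm cannot be removed from the upper bound. Take a complete binary tree of depth $d$, rooted at $r$, with its $2^d$ leaves pumped. Each node of $W\setminus\partial W$ has two children in $W$, so $\rho\leq2$. However, (\ref{tail}) holds with $y=e_r$ and $m=d$, which gives $\Gamma T_*\geq(d+1)/14$.
\end{remark}

\section{Implementation as a Chain of Cavities}
Finally, we return to the chain of \cite{PH} and give explicit parameters. It is convenient to number the cavities from the pumped end, so that $S=\{1\}$ and $r=N$. Given a pump strength $g>0$, let $F_{11}=-g$ and $F_{k,k+1}=-F_{k+1,k}=\mu_k$, where
\begin{equation}\label{mu}
\mu_k=\frac gN\sqrt{\frac{(N^2-k^2)(k^2+1)}{4k^2-1}},\quad 1\leq k<N .
\end{equation}
These couplings are designed to give equally spaced frequencies, as in perfect state transfer \cite{CDEL}. They are, up to scaling, the coefficients of a continued fraction of Ramanujan \cite[Ch.~12]{BER} at an imaginary parameter value. We compute the spectrum directly.

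\begin{lemma}\label{Lspec}
The eigenvalues of $F$ are $\frac gN\big(-1+\imath(2j-N+1)\big)$ for $j=0,\ldots,N-1$.
\end{lemma}

\begin{proof}
Let $a=N-\frac12$ and $b=-\imath-\frac12$. For an even polynomial $f$, define
\begin{align*}
(\mathcal Mf)(\xi)=\frac1{2\xi}\big[&(\xi-a)(\xi-b)f(\xi+1)\\
&-(\xi+a)(\xi+b)f(\xi-1)\big].
\end{align*}
The expression in brackets is odd, so $\mathcal Mf$ is an even polynomial. Moreover, $\mathcal M\xi^{2j}$ equals $(2j-a-b)\xi^{2j}$ plus terms of lower degree. On the even polynomials of degree less than $2N$, the eigenvalues of $\mathcal M$ are therefore $2j-N+1+\imath$.

Use the values of $f$ at $\xi=\frac12,\frac32,\ldots,N-\frac12$ as coordinates. Then $\mathcal M$ is tridiagonal, because $f(-\frac12)=f(\frac12)$ and the coefficient of $f(N+\frac12)$ vanishes. Its only nonzero diagonal entry is $\mathcal M_{11}=\imath N$, and
\[
\mathcal M_{k,k+1}\mathcal M_{k+1,k}=\frac{(N^2-k^2)(k^2+1)}{4k^2-1}.
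\]
Thus $\imath g\mathcal M/N$ and $F$ have the same diagonal and the same products of opposite off-diagonal entries. Hence they have the same characteristic polynomial.
\end{proof}

With $T=\pi N/g$, the lemma gives
\begin{equation}\label{revival}
e^{FT}=(-1)^{N-1}e^{-\pi}I .
\end{equation}
So over each period, the one amplifier squeezes all $N$ cavities independently and by the same amount. Since $F+F^T\leq0$, we also have $\|e^{Ft}\|\leq1$ for $t\geq0$. Together with (\ref{revival}), this yields
\begin{equation}\label{norms}
\|e^{Ft}\|\leq e^{\pi-gt/N},\qquad\|e^{-Ft}\|\leq e^{\pi+gt/N}.
\end{equation}

Next we find the output gains. The equation $Fw+\lambda e_N=0$ is solved by
\begin{align}
w_1&=1,&w_2&=g/\mu_1,\nonumber\\
w_{k+1}&=\mu_{k-1}w_{k-1}/\mu_k,&\lambda&=\mu_{N-1}w_{N-1}.\label{gains}
\end{align}
From (\ref{mu}), $g>\mu_1>\cdots>\mu_{N-1}\geq g/(2\sqrt N)$. Hence $w_k\geq1$ for all $k$. Also, $\mu_kw_kw_{k+1}=g$, which gives $w_k\leq2\sqrt N$ and $\lambda=g/w_N\leq g$. If the cavities start in the vacuum state, then $q(0)-wz_p$ has second moment matrix $I+\langle z_p^2\rangle ww^T$. So (\ref{error}), (\ref{norms}) and $\dot p=-F^Tp$ give
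\begin{align}
\big\langle(z_{oi}(t)-z_p)^2\big\rangle&\leq e^{2\pi}\big(1+4N^2\langle z_p^2\rangle\big)e^{-2gt/N},\nonumber\\
\big\langle p_i(t)^2\big\rangle&\leq e^{2\pi}e^{2gt/N}.\label{final}
\end{align}
By (\ref{heis}), the growth exponent in the second line is the least one compatible with the first line.

The rate $g/N$ cannot be improved with one amplifier of strength $g$, even if arbitrary passive couplings and any number of auxiliary passive cavities are allowed. To see this, suppose that the errors in $N$ outputs, read from distinct modes, are $O(e^{-\gamma t})$ with $\gamma>0$. The rows $\ell$ with $\ell e^{A_ot}=O(e^{-\gamma t})$ form an invariant space of dimension at least $N$. The trace of $A_o$ on this space is at most $-N\gamma$. In an orthonormal basis, only the symmetric part of $A_o$ contributes to the trace. Its nonzero eigenvalues are $g$ and $-g$, so the trace is at least $-g$.

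The chain can also be laid out on any connected graph. A depth first walk around a spanning tree begins and ends at $r$ and makes $2N-1$ visits to nodes. Place one cavity at each visit and link consecutive cavities. All links then follow edges of the graph, and all active hardware is at $r$. We arrive at our last result.

\begin{theorem}\label{T5}
The chain defined by (\ref{normal}), (\ref{realize}), (\ref{mu}), (\ref{gains}) achieves consensus with one amplifier of strength $g$, couplings $\mu_k,\lambda\leq g$, and $1\leq w_i\leq2\sqrt N$. It satisfies (\ref{final}) when the cavities start in the vacuum state. Its rate $g/N$ is the largest possible for a closed linear observer with $N$ outputs read from distinct modes whose only non-passive term in $R_o$ is one amplifier of strength $g$. On any connected graph with $N$ nodes, the same design achieves consensus at rate $g/(2N-1)$ using $2N-1$ cavities.
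\end{theorem}

\end{document}
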